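# Short Proofs for the Optimal Transport Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear Gaussian filtering problem with a non-singular prior covariance, Taghvaei and Mehta derived an exact ensemble Kalman filter as a limit of optimal transport maps. They also showed that, for a detectable and stabilizable model, with more particles than state dimensions sampled independently from the prior, the errors in the empirical mean and covariance decay exponentially in time. This paper gives short proofs of both results. The first follows from a completion of squares and a telescoping sum. The second follows from exact formulae for the errors and one bound on a Gramian. Neither proof uses a filter stability theorem or the Grönwall inequality, and the constants in the error bounds are explicit. Under the hypotheses of the second result, propagation of chaos is also proved uniformly in time, even if the steady-state covariance is singular.

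## I. Introduction

This paper is about the optimal transport feedback particle filter (FPF), a deterministic form of the ensemble Kalman filter. Many controlled processes have the Kalman–Bucy posterior as their conditional law. Taghvaei and Mehta [1] select one by joining the posteriors at nearby times with optimal transport maps and letting the time step vanish. Replacing the moments in the resulting control law by empirical moments gives a system of $N$ interacting particles.

Two statements in [1] are designated as main results. Proposition 1 identifies the limit of the time-stepping procedure and asserts that it is exact. Proposition 2 bounds the error of the particle system. Both are proved here, together with the propagation of chaos results that complete the error analysis. The propositions keep the numbers they have in [1]. The extension to singular ensembles and the comparison with importance sampling in [1] are separate topics and are not treated.

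### A. Contributions of this paper

1. **Optimal transport FPF.** For a non-singular Gaussian prior, the derivation in [1] expands the matrix square-root formula for the optimal map and then passes to the limit in a sum. The proof here uses only the minimality of the map. An optimal step must be nearly as close to the Euler step as the exact flow is, and the resulting errors telescope. This proves convergence of the discrete process, with a rate (Prop. 1).

2. **Error analysis.** The proof in [1] quotes exponential stability theorems for the Riccati equation and the filter mean. It continues with a Grönwall estimate for two-parameter transition matrices and a bound on a stochastic convolution. These steps are replaced by two identities and one matrix inequality, each checked by a single differentiation. Under Assumptions (I) and (II) of [1], recalled in Sec. IV, the almost sure and mean-squared statements then follow from the same pair of formulae (Prop. 2). The constants do not depend on the random initial ensemble, so only its second moments are needed.

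3. **Propagation of chaos.** Under the same assumptions, each particle stays within $O(N^{-1/2})$ of its mean-field copy in $L^2$, uniformly in time (Prop. 3). In [1] this estimate is restricted to an event on which the initial empirical covariance has a fixed lower bound, and the proof uses a positive definite steady-state covariance. Neither restriction is needed here.

### B. Literature survey

The time-stepping construction was introduced in [2], and its error analysis began in [3]. The review [4, Sec. 4.3] reduces that analysis to the stability of the Kalman–Bucy filter, for which see [5]. In the scalar case, [6] uses the closed-form solution of the Riccati equation.

For the matrix case, the most direct earlier route known to me is the Floquet-type formula of Bishop and Del Moral [7]. It expresses the closed-loop transition matrix through a matrix inverse, which is estimated using the negative definite solution of the algebraic Riccati equation. That argument assumes controllability and observability, and the preprint leaves the detectable and stabilizable case open. Below, the formula is arranged so that no inverse has to be estimated, and any stabilizing feedback replaces the second Riccati solution.

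Several ingredients are borrowed.

- The identities in Lemma 1 are known in essence: see [7] and, in discrete time, [8, Lemma 2.2].
- Lemma 2 is a continuous-time inequality version of the duality formula of Del Moral and Horton [8, Thm. 1.1]. Its proof uses the classical inverse-covariance Lyapunov function with a shifted covariance.
- Formulae for changing the prior of a Kalman filter go back to partitioned estimation [9]. The factorization of the time derivative of the covariance in Appendix C is the one behind the Chandrasekhar algorithms [10].
- The completion of squares is a quadratic instance of a stability argument for optimal maps that Gigli [11] attributes to Ambrosio. The limiting flow is the horizontal lift studied in [12].

The contribution is to combine these ideas into short complete proofs, with the help of the deterministic estimate (20) and the time-uniform Lemma 3.

### C. Paper outline

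Sec. II fixes the model and lists the quoted facts. Sec. III treats the optimal transport FPF, and Sec. IV its errors. The proofs are in the appendices.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Symmetric matrices are ordered by $\preceq$. A dot denotes a time derivative.

## II. Preliminaries

### A. The filtering problem

The state $X_t\in\mathbb R^d$ and the observation $Z_t$ satisfy
$$
dX_t=AX_t\,dt+\sigma_B\,dB_t,\qquad dZ_t=HX_t\,dt+dW_t. \tag{1}
$$
The initial state $X_0\sim\mathcal N(m_0,\Sigma_0)$ and the standard Wiener processes $B,W$ are independent. Put $\mathcal Z_t=\sigma(Z_s:s\le t)$, $\Sigma_B=\sigma_B\sigma_B^\top$ and $S=H^\top H$. The Kalman–Bucy equations are
$$
dm_t=Am_t\,dt+\Sigma_tH^\top(dZ_t-Hm_t\,dt), \tag{2a}
$$
$$
\dot\Sigma_t=\operatorname{Ricc}(\Sigma_t),\qquad \operatorname{Ricc}(Q):=AQ+QA^\top+\Sigma_B-QSQ. \tag{2b}
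$$
All initial particles are taken independent of $(X,Z)$.

The following textbook facts are used.

- **(F1)** Equation (2b) has a global positive semidefinite solution from every positive semidefinite initial value. The posterior is $\pi_t=\mathcal N(m_t,\Sigma_t)$, and the innovation, $d\nu_t=dZ_t-Hm_t\,dt$, is a standard $\mathcal Z_t$-Wiener process [13].
- **(F2)** If $(A,H)$ is detectable and $(A,\sigma_B)$ is stabilizable, then $\operatorname{Ricc}(\Sigma_\infty)=0$ has a unique solution $\Sigma_\infty\succeq0$, and $F_\infty:=A-\Sigma_\infty S$ is Hurwitz [14]. This fact is needed even to state the error bounds.
- **(F3)** For $N\ge2$ independent samples from $\mathcal N(m_0,\Sigma_0)$, the sample mean and the unbiased sample covariance are independent. The former has covariance $\Sigma_0/N$. Entry $(j,k)$ of the latter has variance $\big((\Sigma_0)_{jk}^2+(\Sigma_0)_{jj}(\Sigma_0)_{kk}\big)/(N-1)$ [15].

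### B. Two transition matrices

For $Q\succeq0$, let $\phi_t(Q)$ solve (2b) from $Q$. Define the closed-loop transition matrix and its Gramian by
$$
\dot\Phi_t(Q)=(A-\phi_t(Q)S)\Phi_t(Q),\quad\Phi_0(Q)=I,\qquad
\Gamma_t(Q)=\int_0^t\Phi_u(Q)^\top S\,\Phi_u(Q)\,du. \tag{3}
$$
The derivative of $\Phi_t^{-1}\phi_t\Phi_t^{-\top}$ is $\Phi_t^{-1}(\Sigma_B+\phi_tS\phi_t)\Phi_t^{-\top}\succeq0$. Hence $\phi_t\succeq\Phi_tQ\Phi_t^\top$, and the Riccati flow preserves positive definiteness.

For $Q\succ0$, let $G(Q)$ be the unique solution of the Lyapunov equation
$$
G(Q)Q+QG(Q)=\operatorname{Ricc}(Q). \tag{4}
$$
It is symmetric and smooth in $Q$, and is written $\sqrt{\operatorname{Ricc}}(Q)$ in [1]. Define
$$
\dot\Psi_t(Q)=G(\phi_t(Q))\,\Psi_t(Q),\qquad\Psi_0(Q)=I. \tag{5}
$$
Both $\phi_t$ and $\Psi_tQ\Psi_t^\top$ solve the linear equation $\dot Y=G(\phi_t)Y+YG(\phi_t)$ from $Q$. Therefore
$$
\Phi_t(Q)\,Q\,\Phi_t(Q)^\top\preceq\phi_t(Q)=\Psi_t(Q)\,Q\,\Psi_t(Q)^\top. \tag{6}
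$$

## III. Optimal Transport FPF

### A. The time-stepping procedure

An optimal transport map from $\mu$ to $\mu'$ minimizes $\mathsf E\|\mathcal T(\xi)-\xi\|^2$, where $\xi\sim\mu$, among maps with $\mathcal T(\xi)\sim\mu'$. Such maps exist between non-singular Gaussians [16]. No formula for them will be used.

Fix $T>0$, and put $h=T/n$ and $t_k=kh$. Starting from $\bar X_0\sim\pi_0$, define
$$
\bar X^{(n)}_0=\bar X_0,\qquad \bar X^{(n)}_{k+1}=\mathcal T_k(\bar X^{(n)}_k), \tag{7}
$$
where $\mathcal T_k$ is optimal from $\pi_{t_k}$ to $\pi_{t_{k+1}}$. The candidate limit is
$$
d\bar X_t=A\bar m_t\,dt+\bar\Sigma_tH^\top(dZ_t-H\bar m_t\,dt)+G(\bar\Sigma_t)(\bar X_t-\bar m_t)\,dt. \tag{8}
$$
Here $\bar m_t$ and $\bar\Sigma_t$ are the mean and covariance of $\bar X_t$ given $\mathcal Z_t$. A solution is understood to have continuous conditional moments with $\bar\Sigma_t\succ0$.

**Proposition 1.** *Consider (1) with $\Sigma_0\succ0$.*

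*(i) Equation (8), started from $\bar X_0\sim\pi_0$, has the unique solution*
$$
\bar X_t=m_t+\Psi_t(\Sigma_0)(\bar X_0-m_0). \tag{9}
$$
*It is exact: its law given $\mathcal Z_t$ is $\mathcal N(m_t,\Sigma_t)$.*

*(ii) The procedure (7) converges to this solution. For a constant $C_T$ independent of $n$,*
$$
\max_{0\le k\le n}\mathsf E\big[\|\bar X^{(n)}_k-\bar X_{t_k}\|^2\big]^{1/2}\le C_T/n .
$$

The proof is in Appendix A.

### B. Finite-$N$ implementation

For $i=1,\dots,N$, the particles satisfy
$$
dX^i_t=Am^{(N)}_tdt+\Sigma^{(N)}_tH^\top(dZ_t-Hm^{(N)}_tdt)+G(\Sigma^{(N)}_t)(X^i_t-m^{(N)}_t)\,dt, \tag{10}
$$
where the $X_0^i$ are i.i.d. with law $\pi_0$, and
$$
m^{(N)}_t=\frac1N\sum_iX^i_t,\qquad
\Sigma^{(N)}_t=\frac1{N-1}\sum_i(X^i_t-m^{(N)}_t)(X^i_t-m^{(N)}_t)^\top .
$$
Suppose $\Sigma_0^{(N)}\succ0$. As observed in [1], averaging (10) gives (2a) for the empirical moments. Each deviation $\xi^i=X^i-m^{(N)}$ then solves $\dot\xi^i=G(\Sigma^{(N)})\xi^i$, so (4) gives (2b). Thus
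$$
\Sigma^{(N)}_t=\phi_t(\Sigma^{(N)}_0),\qquad
X^i_t=m^{(N)}_t+\Psi_t(\Sigma^{(N)}_0)(X^i_0-m^{(N)}_0). \tag{11}
$$
Conversely, by (6), these formulae and (2a) define a global solution of (10).

## IV. Error Analysis

The hypotheses are those of [1].

**Assumption (I).** The pair $(A,H)$ is detectable and the pair $(A,\sigma_B)$ is stabilizable.

**Assumption (II).** $N>d$, and $\Sigma^{(N)}_0\succ0$ almost surely.

Assumption (II) forces $\Sigma_0\succ0$. Assumption (I) allows $\Sigma_\infty$ to be singular, as when $A=-I$ and $\sigma_B=0$.

Let $\lambda_0=\min\{-\operatorname{Re}z:z\in\operatorname{Spec}(F_\infty)\}>0$. Choose any $L$ such that $A-\sigma_BL$ is Hurwitz, and let $\Pi\succ0$ solve
$$
(A-\sigma_BL)^\top\Pi+\Pi(A-\sigma_BL)=-(I+S+L^\top L). \tag{12}
$$
For $0<\lambda<\lambda_0$, define the finite constants
$$
\kappa=\sup_{t\ge0}e^{\lambda t}\|e^{tF_\infty}\|,\quad
\omega=\|\Pi\|,\quad
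a=\kappa(1+\omega\|\Sigma_0-\Sigma_\infty\|),\quad
b=2(1+\omega\|\Sigma_0\|).
$$

**Proposition 2.** *Let Assumptions (I) and (II) hold, and let $0<\lambda<\lambda_0$.*

*(i) For each fixed $N$, almost surely,*
$$
\lim_{t\to\infty}e^{\lambda t}\|m^{(N)}_t-m_t\|=0,\qquad
\lim_{t\to\infty}e^{2\lambda t}\|\Sigma^{(N)}_t-\Sigma_t\|_F=0 .
$$

*(ii) For every $t\ge0$ and $N>d$,*
$$
\mathsf E\|m^{(N)}_t-m_t\|^2\le3a^2e^{-2\lambda t}\,\frac{\operatorname{Tr}(\Sigma_0)+8\omega b^2\operatorname{Tr}(\Sigma_0)^2}{N}, \tag{13a}
$$
$$
\mathsf E\|\Sigma^{(N)}_t-\Sigma_t\|_F^2\le4a^4b^2e^{-4\lambda t}\,\frac{\operatorname{Tr}(\Sigma_0)^2}{N}. \tag{13b}
$$

The proof is in Appendix B.

**Remark 1 (scaling with dimension).** The constants involve only spectral norms. For example, they can be kept fixed when a model is replaced by any number of independent copies of itself. When they stay bounded, (13) has the $d^2/N$ scaling reported in [1].

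**Remark 2 (dependence of the constants).** The statement in [1] mentions dependence on $\lambda,\|\Sigma_0\|,\|\Sigma_\infty\|$ and $\|H\|$. Its proof also carries a Jordan-form constant and a constant from a quoted Riccati estimate. Here $\kappa$ and $\omega$ take those two roles, and neither dependence can be omitted.

1. Take $H=0$, $\Sigma_0=I$, $A=\begin{pmatrix}-1&k\\0&-1\end{pmatrix}$ and $\Sigma_B=\epsilon I$, with $\epsilon$ chosen so that $\|\Sigma_\infty\|=1$. The three norms and $\lambda_0$ do not depend on $k$, but $\mathsf E\|m_1^{(N)}-m_1\|^2=e^{-2}(2+k^2)/N$. So the transient growth measured by $\kappa$ matters.

2. Take the scalar model $A=H=1$, $\Sigma_0=e^{-2\tau}$, for which $\kappa=1$ and $\lambda_0\ge1$. The law of $\chi=\Sigma_0^{(N)}/\Sigma_0$ does not depend on $\tau$. As $\sigma_B\downarrow0$, the variance $\Sigma_\tau^{(N)}$ tends to $\chi/(1+\chi(1-e^{-2\tau})/2)$, and $\Sigma_\tau$ tends to the same expression with $\chi=1$. Their difference does not decay as $\tau\to\infty$. Appending a stable unobserved coordinate with large prior and stationary variances keeps the three norms fixed. So adding $\kappa$ alone to the list is not enough.

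### A. Propagation of chaos

Let $\bar X^i$ be the solution (9) started from $X^i_0$. In the next two statements, $C$ depends on the model, including $d$ and $\Sigma_0$, but not on $t$ or $N$.

**Proposition 3.** *Under Assumptions (I) and (II),*
$$
\sup_{t\ge0}\mathsf E\big[\|X^i_t-\bar X^i_t\|^2\big]^{1/2}\le C/\sqrt N .
$$

**Corollary 1.** *Under the same assumptions, every Lipschitz function $f:\mathbb R^d\to\mathbb R$ satisfies*
$$
\sup_{t\ge0}\mathsf E\Big[\Big|\frac1N\sum_{i=1}^Nf(X^i_t)-\mathsf E[f(X_t)\mid\mathcal Z_t]\Big|^2\Big]^{1/2}\le\frac{C\operatorname{Lip}(f)}{\sqrt N}.
$$

Both are proved in Appendix C, which is not needed for Propositions 1 and 2.

## V. Conclusions and Directions for Future Work

Each main result rests on one structural fact. The symmetry of $G$ keeps an optimal step close to an Euler step. Stabilizability bounds the closed-loop Gramian independently of the initial covariance. Two questions are not addressed here: how the constant in Proposition 3 depends on dimension, and whether similar error formulae help when $N\le d$, where the filter of [1] has stochastic terms.

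## Appendix A. Proof of Proposition 1

Write $\Psi_t=\Psi_t(\Sigma_0)$.

**Part (i).** By (6), the process (9) has conditional law $\mathcal N(m_t,\Sigma_t)$. Taking its differential shows that it solves (8).

For uniqueness, take any solution and regard its moments as given coefficients in (8). The equation is then linear, so
$$
\bar X_t=v_t+\bar\Psi_t(\bar X_0-m_0),
$$
where $v$ is its solution from $m_0$ and $\bar\Psi$ is the transition matrix of $G(\bar\Sigma_t)$. Both are $\mathcal Z_t$-adapted, while $\bar X_0$ is independent of $Z$. Hence $\bar m_t=v_t$ and $\bar\Sigma_t=\bar\Psi_t\Sigma_0\bar\Psi_t^\top$. By (4) and (8), these moments solve (2). They therefore equal $(m_t,\Sigma_t)$, which gives (9).

**Part (ii).** Condition on $\mathcal Z_T$ and put $\xi_k=\bar X_k^{(n)}-m_{t_k}$. Translating the marginals changes the transport cost by a constant. So $\xi_k\mapsto\xi_{k+1}$ is optimal from $\mathcal N(0,\Sigma_{t_k})$ to $\mathcal N(0,\Sigma_{t_{k+1}})$.

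For every symmetric $J\succ0$,
$$
\|J^{-1/2}(y-Jx)\|^2=\|y-x\|^2+x^\top(J-I)x+y^\top(J^{-1}-I)y. \tag{14}
$$
The expectations of the last two terms are fixed by the marginals. An optimal map therefore also minimizes the expectation of the left side.

Take $J=I+hG(\Sigma_{t_k})$. For large $n$, we have $\frac12I\preceq J\preceq2I$ for every $k$. By (6),
$$
\eta=\Psi_{t_{k+1}}\Psi_{t_k}^{-1}\xi_k
$$
has the same law as $\xi_{k+1}$, so it is a competitor. Since $\Psi$ is smooth and invertible on $[0,T]$, (5) gives $\|\eta-J\xi_k\|_{L^2}\le Ch^2$, with $C$ deterministic and independent of $k$ and $n$. Minimality in (14) yields
$$
\|\xi_{k+1}-J\xi_k\|_{L^2}\le2\|\eta-J\xi_k\|_{L^2}\le2Ch^2 .
$$
Thus $\|\xi_{k+1}-\eta\|_{L^2}\le3Ch^2$, and
$$
\|\Psi_{t_{k+1}}^{-1}\xi_{k+1}-\Psi_{t_k}^{-1}\xi_k\|_{L^2}\le C'h^2 .
$$
Summing gives $\|\Psi_{t_k}^{-1}\xi_k-\xi_0\|_{L^2}\le C'Th$. Finally, $\bar X^{(n)}_k-\bar X_{t_k}=\Psi_{t_k}(\Psi_{t_k}^{-1}\xi_k-\xi_0)$. Enlarging the constant covers the finitely many small $n$. ∎

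## Appendix B. Proof of Proposition 2

**Lemma 1.** *For $P,Q\succeq0$,*
$$
\phi_t(Q)-\phi_t(P)=\Phi_t(Q)(Q-P)\Phi_t(P)^\top, \tag{15}
$$
$$
\Phi_t(Q)=\Phi_t(P)\big(I-(Q-P)\Gamma_t(Q)\big). \tag{16}
$$

*Proof.* Both sides of (15) solve $\dot Y=(A-\phi_t(Q)S)Y+Y(A-\phi_t(P)S)^\top$ from $Q-P$. By the transpose of (15),
$$
\frac d{dt}\big[\Phi_t(P)^{-1}\Phi_t(Q)\big]
=-\Phi_t(P)^{-1}\big(\phi_t(Q)-\phi_t(P)\big)S\,\Phi_t(Q)
=-(Q-P)\dot\Gamma_t(Q).
$$
Integration gives (16). ∎

**Lemma 2.** *Let $R=\Pi^{-1}$, with $\Pi$ as in (12). For all $Q\succeq0$ and $t\ge0$,*
$$
\Gamma_t(Q)\preceq(Q+R)^{-1}\preceq\omega I .
$$

*Proof.* Equation (12) can be rewritten as
$$
\Pi\operatorname{Ricc}(-R)\,\Pi=I+(L-\sigma_B^\top\Pi)^\top(L-\sigma_B^\top\Pi),
$$
so $\operatorname{Ricc}(-R)\succeq0$. Put $V=\phi_t(Q)+R\succ0$ and $F=A-\phi_t(Q)S$. Expanding $\operatorname{Ricc}(\phi_t(Q)-V)$ gives
$$
\dot V-FV-VF^\top=VSV+\operatorname{Ricc}(-R)\succeq VSV .
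$$
Consequently, with $\Phi=\Phi_t(Q)$,
$$
\frac d{dt}\big[\Phi^\top V^{-1}\Phi\big]
=-\Phi^\top V^{-1}(\dot V-FV-VF^\top)V^{-1}\Phi\preceq-\Phi^\top S\Phi .
$$
The matrix in brackets starts at $(Q+R)^{-1}$ and stays positive semidefinite, so integration proves the first inequality. The second follows from $(Q+R)^{-1}\preceq\Pi$. ∎

**Proof of Proposition 2.** Put
$$
Q=\Sigma_0^{(N)},\qquad\Delta=Q-\Sigma_0,\qquad\delta=m_0^{(N)}-m_0,\qquad s=\|\Sigma_0\|,
$$
and write $\Phi_t=\Phi_t(\Sigma_0)$. Since $\Phi_t(\Sigma_\infty)=e^{tF_\infty}$, identity (16) and Lemma 2 give
$$
\|\Phi_t\|=\big\|e^{tF_\infty}\big(I-(\Sigma_0-\Sigma_\infty)\Gamma_t(\Sigma_0)\big)\big\|\le ae^{-\lambda t}. \tag{17}
$$

*Step 1: Formulae for the errors.* Let $D_t=\Delta-\Delta\Gamma_t(Q)\Delta$. By (11) and Lemma 1,
$$
\Sigma_t^{(N)}-\Sigma_t=\Phi_t(Q)\Delta\Phi_t^\top=\Phi_tD_t\Phi_t^\top. \tag{18}
$$
Subtracting the two copies of (2a), the error $\varepsilon_t=m_t^{(N)}-m_t$ satisfies
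$$
d\varepsilon_t=(A-\Sigma_t^{(N)}S)\varepsilon_t\,dt+(\Sigma_t^{(N)}-\Sigma_t)H^\top d\nu_t .
$$
By (18), this says that $d[\Phi_t(Q)^{-1}\varepsilon_t]=\Delta\,dM_t$, where $M_t=\int_0^t\Phi_u^\top H^\top d\nu_u$. Hence
$$
\varepsilon_t=\Phi_t(Q)(\delta+\Delta M_t)=\Phi_t\big(\delta-\Delta\Gamma_t(Q)\delta+D_tM_t\big). \tag{19}
$$
The martingale $M$ is independent of the initial ensemble, and $M_t$ has covariance $\Gamma_t(\Sigma_0)\preceq\omega I$.

*Step 2: Almost sure convergence.* The martingale $M$ is bounded in $L^2$, so its paths are almost surely bounded. By Lemma 2, $\Gamma_t(Q)$ and $D_t$ are also bounded in $t$. Part (i) follows from (18) and (19), using (17) with any rate in $(\lambda,\lambda_0)$.

*Step 3: A linear bound on $D_t$.* Since $\Delta\succeq-sI$ and $I\preceq\omega R$,
$$
0\prec\Delta+2sI\preceq Q+2sI\preceq(1+2s\omega)(Q+R).
$$
Lemma 2 therefore gives
$$
0\preceq\Delta\Gamma_t(Q)\Delta\preceq(1+2s\omega)\,\Delta(\Delta+2sI)^{-1}\Delta .
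$$
Each eigenvalue $x\ge-s$ of $\Delta$ satisfies $x^2/(x+2s)\le|x|$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$
\|D_t\|_F\le\|\Delta\|_F+(1+2s\omega)\|\Delta\|_F=b\|\Delta\|_F. \tag{20}
$$

*Step 4: Mean-squared errors.* By (F3),
$$
\mathsf E\|\delta\|^2=\frac{\operatorname{Tr}(\Sigma_0)}N,\qquad
\mathsf E\|\Delta\|_F^2=\frac{\operatorname{Tr}(\Sigma_0^2)+\operatorname{Tr}(\Sigma_0)^2}{N-1}\le\frac{4\operatorname{Tr}(\Sigma_0)^2}N. \tag{21}
$$
Equations (17), (18), (20) and (21) give (13b). Both $\delta$ and $M_t$ are centered and independent of $Q$. Conditioning on $Q$ gives
$$
\mathsf E\|\Delta\Gamma_t(Q)\delta\|^2\le\frac{s\omega^2}N\,\mathsf E\|\Delta\|_F^2,\qquad
\mathsf E\|D_tM_t\|^2\le\omega b^2\,\mathsf E\|\Delta\|_F^2 .
$$
Apply $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ in (19). Since $s\omega^2/N\le\omega b^2$, (17) and (21) give (13a). ∎

## Appendix C. Proofs of Proposition 3 and Corollary 1

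Let $\mathcal B$ be the set of symmetric $Q$ with $\|Q-\Sigma_0\|_F\le r:=\lambda_{\min}(\Sigma_0)/2$.

**Lemma 3.** *Let Assumption (I) hold and let $\Sigma_0\succ0$. There is a constant $C$ such that*
$$
\|\Psi_t(Q)-\Psi_t(\Sigma_0)\|\le C\|Q-\Sigma_0\|_F\qquad\text{for all }t\ge0,\ Q\in\mathcal B .
$$

*Proof.* Fix $\lambda\in(0,\lambda_0)$. Suppress the arguments $(t,Q)$ and write $G=G(\phi_t(Q))$. Let $\partial$ denote the derivative in $Q$ along a symmetric matrix $U$ with $\|U\|_F=1$. All $O(\cdot)$ bounds are uniform in $t\ge0$, $Q\in\mathcal B$ and $U$. Since $\mathcal B$ is convex, it suffices to show that $\partial\Psi=O(1)$.

Call a symmetric matrix function $\Theta$ *small* if $\Theta=O(e^{-2\lambda t})$ and $\Psi^{-1}\Theta\Psi^{-\top}=O(1)$. If $Y$ is symmetric and $\Theta=Y\phi+\phi Y$ is small, then
$$
Y=O(1),\qquad\Psi^{-1}Y\Psi=O(1),\qquad Y\Psi=O(e^{-\lambda t}). \tag{22}
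$$
To see this, put $\Lambda=\Psi Q^{1/2}$ and $K=\Lambda^{-1}Y\Lambda$. Since $\phi=\Lambda\Lambda^\top$ and $\operatorname{Tr}(K^2)=\operatorname{Tr}(Y^2)$,
$$
\|\Lambda^{-1}\Theta\Lambda^{-\top}\|_F^2=\|K+K^\top\|_F^2=2\|K\|_F^2+2\|Y\|_F^2,\qquad
2\|Y\Lambda\|_F^2=\operatorname{Tr}(Y\Theta).
$$
These identities give (22), because $Q^{\pm1/2}$ are bounded on $\mathcal B$.

As in (17), $\Phi=O(e^{-\lambda t})$. By (6), $\Psi^{-1}\Phi=O(1)$. Thus $\Phi\Xi\Phi^\top$ is small whenever $\Xi$ is symmetric and bounded. Moreover,
$$
\partial\phi=\Phi U\Phi^\top,\qquad\partial\Phi=-\Phi U\Gamma,\qquad\dot\phi=\Phi\operatorname{Ricc}(Q)\Phi^\top .
$$
The first two formulae follow from Lemma 1. The third follows from the first by differentiating $\phi_{t+u}(Q)=\phi_t(\phi_u(Q))$ at $u=0$. Since $\Gamma$ is bounded, $\dot\phi$, $\partial\phi$ and $\partial\dot\phi$ are all small.

Now $G\phi+\phi G=\dot\phi$, so (22) holds for $Y=G$. By the first two bounds in (22), the right side of
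$$
(\partial G)\phi+\phi\,\partial G=\partial\dot\phi-G\,\partial\phi-(\partial\phi)G
$$
is small, so (22) also holds for $Y=\partial G$. The matrix $\Psi^{-1}\partial\Psi$ starts at zero and has time derivative $\Psi^{-1}(\partial G)\Psi=O(1)$. It is therefore $O(t)$, and
$$
\frac d{dt}\partial\Psi=(\partial G)\Psi+(G\Psi)(\Psi^{-1}\partial\Psi)=O\big((1+t)e^{-\lambda t}\big).
$$
The last bound is integrable on $[0,\infty)$. ∎

**Proof of Proposition 3.** Use $Q,\Delta,\delta,\varepsilon_t$ from the proof of Proposition 2, and put $E_t=\Psi_t(Q)-\Psi_t(\Sigma_0)$. By (9) and (11),
$$
X_t^i-\bar X_t^i=\varepsilon_t-\Psi_t(\Sigma_0)\delta+E_t(X_0^i-m_0^{(N)}).
$$
By (15) and (17), $\Sigma_t-\Sigma_\infty$ is bounded, and hence so is $\Psi_t(\Sigma_0)$ by (6). The first two terms thus have mean square at most $C/N$, by (13a) and (21).

By exchangeability, the last term has mean square $\frac{N-1}N\mathsf E\|E_tQ^{1/2}\|_F^2$. If $Q\in\mathcal B$, Lemma 3 gives $\|E_tQ^{1/2}\|_F^2\le C\|\Delta\|_F^2$. Otherwise $\|\Delta\|_F>r$, and (6), (18) and (20) give
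$$
\|E_tQ^{1/2}\|_F^2\le2\operatorname{Tr}(\Sigma_t^{(N)})+2\|\Psi_t(\Sigma_0)\|^2\operatorname{Tr}(Q)\le C(1+\|\Delta\|_F)\le C'\|\Delta\|_F^2 .
$$
Taking expectations and using (21) completes the proof. ∎

**Proof of Corollary 1.** By Proposition 3, replacing every $X_t^i$ by $\bar X_t^i$ changes the average by at most $C\operatorname{Lip}(f)/\sqrt N$ in $L^2$. Given $\mathcal Z_t$, the $\bar X_t^i$ are i.i.d. with law $\pi_t$. The average of the $f(\bar X_t^i)$ therefore has conditional mean $\mathsf E[f(X_t)\mid\mathcal Z_t]$ and conditional variance at most $\operatorname{Lip}(f)^2\operatorname{Tr}(\Sigma_t)/N$. Since $\Sigma_t$ is bounded, the result follows. ∎
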